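# Knowledge, Resolution, and the Cost of Near-Optimal ROC Performance in Compositional Models

Claude

*Autonomous unpublished manuscript*

**Abstract** How much must a vision system know about everything else in order to detect one object nearly optimally, and how much of that knowledge must it consult per image? We answer both questions in the worst case over background distributions, for an object with $N$ parts seen in Gaussian noise at $n$ pixels per part. For a rigid object and $n\ge 32\log 8N$, the best detector that stores $K\le 2^N$ bits about the background has an area above the ROC curve that is $2^N/K$ times optimal, up to factors polynomial in $N$. If only additive error matters, the requirement falls to $\exp(\Theta(\sqrt N))$ bits at fixed resolution, with a sharp constant, and vanishes beyond $n=2\log N$. The additive results follow from a formula that holds for every object and every finite family of background scenes. At high resolution, little of this knowledge has to be consulted. For non-overlapping parts with well-separated states and arbitrary priors, we construct a statistic whose area is $1+o(1)$ times optimal for every background. It uses one precomputed constant and one evaluation of the object's likelihood. Once $n$ exceeds a constant times the logarithm of the number of scenes and pixels, it needs only $O(N)$ background probabilities. Resolution of order $N/\log N$ is necessary for any such guarantee based on polynomially many finite-precision probabilities.

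**Keywords** Composition · Parts · Background models · ROC performance · Foveal limit · Query complexity

## 1 Introduction

During his years on the Amazon, Henry Walter Bates kept netting butterflies that he took for one species and that turned out, in the hand, to belong to a different family (Bates 1862). Knowing the species he wanted was not enough, since the impostors were assembled from nearly the same spots and bands. A collector in this position can learn the impostors, or he can get a closer look. This paper is about the exchange rate between these two remedies.

Artificial vision systems have the same trouble. If objects are built from reusable parts, then the background is full of things that share parts with the object of interest. The Neyman–Pearson test compares the likelihood of the object with a mixture over all of them.

**Background Knowledge and the Foveal Limit** Chang et al. (2011) asked how much has to be known about other objects in order to detect one, and whether nearly optimal detection is computationally feasible. Following Jin and Geman (2006), they proposed that the parts of an object supply an adequate model of its background.

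Their mathematical evidence is a limit theorem. Fix the parts and a strictly positive prior, and let the density of pixels go to infinity. In this "foveal limit," the area above the ROC curve of a parts-based test stays within a bounded multiple of the optimal area. However, the theorem gives no control that is uniform in the prior or in the number of parts. And when the parts have poses, the test is a sum of exponentially many terms.

**Knowing Versus Looking Up** We ask for guarantees that hold in every world, meaning for every distribution of background scenes. There are two costs: the number of bits stored about the world, and the number of its probabilities consulted per image. Except in the third item, the noise is Gaussian.

1. For a rigid object at resolution $n\ge32\log 8N$, a bounded ratio of areas needs $2^N$ bits, up to polynomial factors. This is essentially the whole world, and no further increase in resolution helps (Theorem 1).
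2. For the same object, a small additive error needs only $\exp(\Theta(\sqrt N))$ bits at fixed $n$. The power of $N$ decreases to zero as $n$ increases to $2\log N$ (Theorem 2).
3. For any object and any finite family of background scenes, the additive cost is given by a formula involving truncated likelihood ratios (Theorem 3).
4. For an object with many instantiations, the logarithm of this cost is at most the information that an image carries about the instantiation, plus a square-root term. The bound is sharp when the background can imitate each instantiation (Theorem 4).
5. Given the object's likelihood and one calibration constant, nearly optimal area can be reached with $O(N)$ look-ups at a resolution that is essentially linear in $N$. The priors on poses and backgrounds are arbitrary (Theorem 5). With finite-precision look-ups, a nearly linear resolution is necessary (Theorem 6).

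**Earlier Work and Borrowed Ideas** Blanchard and Geman (2005) and Yuille and Mottaghi (2013) analyze the savings from coarse-to-fine search and part sharing, for a specified background model. Hoeffding (1965) and Feder and Merhav (2002) compare universal tests with tests that know the alternative, at the level of error exponents. The value of training data is studied by Bell and Kochman (2020) for one unknown Gaussian mean, by Boroumand and Guillén i Fàbregas (2022) for memoryless sources, and by Gerber and Polyanskiy (2022) for nonparametric classes. Here the alternative is an arbitrary mixture of exponentially many scenes and the decision rests on a single image. We know of no earlier determination of either cost in this setting.

Several of our tools come from information theory. Approximating a mixture by a sample of its components is channel resolvability (Han and Verdú 1993). Our hard worlds resemble identification codes (Ahlswede and Dueck 1989). The closest work is that of Zhang and Tan (2020), who combine these ideas to prove a square-root law for covert identification. The first part of Theorem 2 is a counterpart of their law for detection, and its constant appears in covert communication (Tahmasbi and Bloch 2019). The exponent in the second part is the sparse detection boundary of Ingster (1997) and Donoho and Jin (2004). A square-root window around the mutual information, as in Theorem 4, is used by Xun and Price (2026) in lower bounds for diffusion sampling. Section 4 draws on erasure decoding (Forney 1966) and information sets (Prange 1962).

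Section 2 treats the simplest world of parts. Section 3 passes to arbitrary objects, and Sect. 4 takes up computation. Section 5 summarizes the results and their limits. The proofs are in the appendices.

## 2 A Simple World of Look-Alikes

We start from the model of Chang et al. (2011). There are $N\ge2$ parts with disjoint supports $S^1,\dots,S^N$, each of $n\ge1$ pixels. Pixels are independent, $N(1,1)$ on a part that is present and $N(0,1)$ on a part that is absent. The object is present when all of its parts are. A background *scene* is specified by the nonempty set $A$ of absent parts, and a *world* is a probability distribution $\mu$ on scenes.

Put $\lambda=\sqrt n$ and $Y_k=n^{-1/2}\sum_{i\in S^k}(1-X_i)$. The vector $Y$ is sufficient, and $Y_k$ is $N(0,1)$ or $N(\lambda,1)$ according as part $k$ is present or absent. Let $P$ and $Q_A$ be the laws of $Y$ under the object and under scene $A$, with densities $p$ and $q_A$. Then

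$$\frac{q_A}{p}=\prod_{k\in A}L_k,\qquad L_k=e^{\lambda Y_k-n/2}.$$

The background law $Q_\mu$ has density $q_\mu=\sum_A\mu(A)q_A$. We write $P\varphi$ for $\int\varphi\,dP$ and $\Phi$ for the standard normal distribution function. Logarithms are natural unless marked otherwise.

**Area Above the ROC Curve** Let $\mathcal S$ be a statistic whose large values favor the object. Let $\chi(x,y)$ be $1$, $\frac12$ or $0$ according as $\mathcal S(x)$ is less than, equal to or greater than $\mathcal S(y)$. The area above the ROC curve is

$$\mathcal A_{\mathcal S}(\mu)=\iint p(x)q_\mu(y)\chi(x,y)\,dx\,dy, \tag{1}$$

which is linear in $\mu$. Since $\chi(x,y)+\chi(y,x)=1$, the smallest possible area is

$$\mathcal A^*(\mu)=\frac12\iint\min\{p(x)q_\mu(y),\,q_\mu(x)p(y)\}\,dx\,dy. \tag{2}$$

It is attained by the likelihood ratio.

**Knowledge** A system that stores $K$ bits about the world can implement at most $2^K$ statistics. We let the designer choose these freely, and credit the system with the best of them in each world:

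$$\Lambda(K)=\inf_{\mathcal S_1,\dots,\mathcal S_{2^K}}\ \sup_\mu\ \min_i\frac{\mathcal A_{\mathcal S_i}(\mu)}{\mathcal A^*(\mu)}.$$

The object model is free, and there is no restriction on architecture or running time.

**Theorem 1** *If $n\ge32\log 8N$ and $1\le K\le2^N$, then*

$$\frac1{256N}\cdot\frac{2^N}{K}\ \le\ \Lambda(K)\ \le\ 8N^4\cdot\frac{2^N}{K}.$$

*Remarks*

1. The lower bound holds however large $n$ is. The hard worlds consist of $8K$ equally likely scenes, each missing half of the parts. There is no conflict with Chang et al., who fix the world before letting $n$ grow.
2. Equal weights in Lemma 1(i) of Appendix A give $\Lambda(0)\le2^N$ at every resolution. So a bounded ratio, for fixed $N$, requires no context at all. Knowledge lowers the bound, and does so only in proportion to the amount stored.

*Proof* The upper bound lists the most troublesome scenes and treats the rest uniformly. The lower bound draws a world at random. See Appendix A. □

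**Additive Error** A large ratio may be harmless when both areas are tiny, so we also compare ROC curves additively. A *test* is a function $\varphi$ with values in $[0,1]$, the probability of declaring the object. If the object has prior probability $w$, the error of $\varphi$ is $wP(1-\varphi)+(1-w)Q_\mu\varphi$. The least possible error is $R_w(q_\mu)$, where

$$R_w(f)=\int\min\{wp,(1-w)f\}.$$

A *detector* is a family of tests $(\varphi_w)_{0\le w\le1}$, one for each tangent to the optimal ROC curve. Its *gap* in the world $\mu$ is

$$\sup_w\ \bigl[wP(1-\varphi_w)+(1-w)Q_\mu\varphi_w-R_w(q_\mu)\bigr].$$

Define $G(K)$ as we defined $\Lambda(K)$, with detectors in place of statistics and the gap in place of the ratio. Constant tests show that $G(K)\le\frac12$. A value near $\frac12$ means that in some world the system is reduced to guessing while the optimal test is nearly perfect. Put

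$$\kappa(r)=\begin{cases}\frac12-r,&0\le r\le\frac14,\\[2pt] (1-\sqrt r)^2,&\frac14\le r\le1.\end{cases}$$

**Theorem 2** *Let $N\to\infty$.*

1. *If $n$ and $\tau>0$ are fixed and $\log K=(\tau+o(1))\,n\sqrt{N/(e^n-1)}$, then $G(K)\to\Phi(-\tau)$.*
2. *Suppose that $n/(2\log N)\to r\in[0,1)$ and $K=\lceil\exp(N^\gamma)\rceil$, with $0<\gamma<1$. Then $G(K)\to\frac12$ if $\gamma<\kappa(r)$, and $G(K)\to0$ if $\gamma>\kappa(r)$.*
3. *If $n/(2\log N)\to r>1$, then $G(0)\to0$.*

*Proof* Scenes that miss many parts can be rejected by a test that knows nothing about the world. Scenes that miss few parts have moderate likelihood ratios, so a short list can stand in for all of them. The next section makes this division exact, and the calculations are in Appendix A. □

## 3 Generalizations

Now let $p$ be any probability density with respect to a $\sigma$-finite measure, and let $(q_\theta)_{\theta\in\Theta}$ be any finite family of at least two densities. Poses, overlap, occlusion and dependent noise are all allowed. A world is a distribution on $\Theta$, and $G(K)$ is defined as before. Naming a scene takes $b=\lceil\log_2|\Theta|\rceil$ bits.

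For $M>0$, discard each scene's density wherever it exceeds $M$ times the object's:

$$c_\theta=q_\theta\mathbf 1\{q_\theta\le Mp\},\qquad c_\mu=\sum_\theta\mu(\theta)c_\theta.$$

The largest effect that this can have on the optimal error is

$$\Delta(M)=\sup_{\mu,w}\ \bigl[R_w(q_\mu)-R_w(c_\mu)\bigr].$$

**Theorem 3** *For every $K\ge b$ and $0<\delta<1$,*

$$\Delta(K/\delta^3)-3\delta\ \le\ G(K)\ \le\ \Delta(\delta^2K/2b)+2\delta.$$

*Remarks*

1. In the upper bound, the stored bits are a list of background scenes. Up to the factors shown, no representation of the world is more economical than examples.
2. The lower bound also holds, for the expected gap, when the bits are a random function of the world. It therefore applies to any learning procedure that sees at most $K/b$ background images.

*Proof* See Appendix A. □

**Objects with Many Instantiations** Identify a scene $\theta$ with its noise-free image on $d$ pixels, and let $Q_\theta=N(\theta,I)$. An object is a finitely supported prior $\pi$ on instantiations $z\in[0,1]^d$, so that $p=\sum_z\pi(z)q_z$. The prior may come from an and/or graph or from any other grammar. Let $\Theta$ be any finite subset of $\mathbb R^d$ with at least two elements. Put

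$$J(z)=\int q_z\log\frac{q_z}{p},\qquad u(t)=\pi\{z:J(z)>t\},\qquad U(t)=\frac{u(t)}{1+u(t)}.$$

The mean of $J$ is the mutual information between instantiation and image. We say that the background *imitates the object to within $\eta$* if, for every instantiation $z$, some world $\nu_z$ has $Q_{\nu_z}$ within $\eta$ of $Q_z$ in total variation.

**Theorem 4** *In this Gaussian model, let $K\ge b$ and $0<\delta<1$. Put $a=\sqrt{2d\log(2/\delta)}+\log(2/\delta)$ and $D=3a+\log(2b/\delta^3)$. Then*

$$G(K)\le U(\log K-D)+4\delta.$$

*If the background imitates the object to within $\eta$, then also*

$$G(K)\ge U(\log K+D)-\eta-5\delta.$$

The number of background scenes enters the threshold for $\log K$ only through $\log\log|\Theta|$. In this sense an object does determine its background model: it determines how large the model needs to be.

**Corollary** *Give each of $N$ parts a fixed number $v\ge2$ of poses, independent and uniform under the object. Let all $Nv$ supports be disjoint, with $n$ pixels each, rendered as in Sect. 2. Let $\Theta$ consist of all configurations with at least one absent part. Suppose that $N\to\infty$ and $n/(2\log N)\to r$.*

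1. *If $0<r<1$ and $K=\lceil v^{\gamma N}\rceil$, then $G(K)\to\frac12$ for $0<\gamma<1$ and $G(K)\to0$ for $\gamma>1$.*
2. *If $r>1$, then $G(0)\to0$.*

Thus poses turn the gradual decline of Theorem 2 into a jump. The proofs are in Appendix A.

## 4 Computation in Hierarchical Models

We return to the ratio of areas. By Theorem 1, essentially all of the world must be on file. We now ask how much of the file has to be read for one image.

Let there be $N\ge2$ parts with disjoint supports, and $d$ pixels in all. Each part has $s\ge2$ states, such as "absent" and a list of poses. State $a$ of part $k$ has a template $t_k(a)\in[0,1]^{S^k}$, which is observed in standard Gaussian noise. We say that the resolution is at least $n>0$ if

$$\|t_k(a)+t_k(a')-t_k(e)-t_k(e')\|^2\ge n \tag{3}$$

for all $k$ and all distinct unordered pairs $\{a,a'\}$ and $\{e,e'\}$, repeats allowed. In particular, distinct templates are at squared distance at least $n$. Condition (3) holds in Sect. 2. It holds for binary templates whenever each pose has $n$ pixels of its own.

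The object $\pi$ and the world $\mu$ are now *arbitrary* distributions on the $s^N$ scenes. They may overlap, so coincidences are allowed. We again identify a scene with its noise-free image.

**Context Queries** A *context* is a product set $C=C_1\times\dots\times C_N$ of states. An *oracle of precision $\varepsilon$* is a fixed function that returns $\mu(C)$ to within a factor $e^{\pm\varepsilon}$. The conditional probabilities used by Chang et al. are ratios built from such numbers and from the object model. We count calls to the oracle.

**A Near-Optimal Statistic** At high resolution, the area above the ROC curve comes from images near the midpoint of an instantiation and a background scene. The statistic is designed around these images.

Call a choice of one unordered pair of states for each part a *pattern*. For a pattern $c$, let $g_c$ be the unit Gaussian density centered, on each part, at the midpoint of the two templates. The sum $g=\sum_cg_c$ factors over the parts and does not depend on the world. Put

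$$\ell=\log(s^Nd),\qquad j=\lfloor400\,\ell/n\rfloor.$$

Given an image $x$ and a constant $\rho>0$, proceed as follows.

1. **Bottom-up.** For each part, select the pair whose midpoint is nearest to the data. This gives a pattern $\hat c$.
2. **Top-down.** Take each pattern $c$ that differs from $\hat c$ in at most $j$ parts, and regard it as a context. Visit the parts in order. At each one, split the current context according to the state of that part and keep the half with the larger reported probability. The result is a scene $\theta(c)$.
3. **Verification.** Let $\mathcal L(x)$ be the set of scenes that differ from one of these $\theta(c)$ in at most $j$ parts. Compute $\tilde q(x)=\sum_{\theta\in\mathcal L(x)}\tilde\mu(\theta)q_\theta(x)$, where $\tilde\mu$ denotes reported probabilities.
4. **Decision.** Return $\mathcal S=1/V$, where

$$V(x)=\max\left\{\frac{\tilde q(x)}{p(x)},\ \rho\,\frac{g(x)^2}{p(x)^2}\right\}.$$

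The first term is the likelihood ratio for a few specific impostors. The second is a background model made from the object and its parts. It covers the images on which the search fails.

**Theorem 5** *Assume (3). Let $\pi$ and $\mu$ be arbitrary, let the oracle have precision $\varepsilon\le\frac12$, and suppose that $e^{-8\ell}\le\rho/\mathcal A^*(\mu)\le e^{-6\ell}$. Then*

$$\mathcal A_{\mathcal S}(\mu)\le e^{2\varepsilon}(1+3e^{-\ell})\,\mathcal A^*(\mu).$$

*The statistic uses one evaluation of $p$ and at most $3N((N+1)s)^{3j}$ queries. In particular, it uses at most $3N$ queries when $n>400\,\ell$.*

*Remarks*

1. The constant $\rho$ is set once for each world. It requires the optimal area only to within the exponentially large factor $s^Nd$.
2. If the object is a tree-structured hierarchy with polynomially many states per node, then dynamic programming evaluates $p$ in polynomial time. No such structure is asked of the background.

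The next theorem shows that the resolution cannot be reduced much. It applies to every adaptive schedule of queries, including those ordered by saliency, with unlimited computation between queries.

**Theorem 6** *In the model of Sect. 2, let $N\to\infty$. For each $N$, let $\mathcal S$ be computed by an algorithm that learns about the world only through at most $T$ queries per image.*

1. *Suppose that $128\le n=o(N)$ and $T=e^{N/(2000n)}$. For large $N$ there are a world and an oracle of precision $e^{-N/20}$ with $\mathcal A_{\mathcal S}\ge e^{N/10}\mathcal A^*$. The worlds can be taken from a class on which a single known $\rho$ meets the condition of Theorem 5.*
2. *Suppose that $n/(2\log N)\to r\in[0,1)$ and $T=\exp(N^\gamma)$, with $0<\gamma<\kappa(r)$. Then there are worlds and oracles of precision $1/T$ with $\mathcal A_{\mathcal S}\ge\frac12-o(1)$ and $\mathcal A^*\to0$.*

For $128\le n=o(N)$, the number of queries needed for a bounded ratio is therefore between $\exp(\Omega(N/n))$ and $\exp(O(N\log N/n))$. Both theorems are proved in Appendix B.

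## 5 Summary and Conclusion

Whether detecting one object requires knowing all the others depends on how ROC curves are compared. By the ratio of areas it does, for a rigid object at every high resolution. By additive error it does not: in Gaussian noise the knowledge required is bounded in terms of the variety of the object itself. In the models of Theorem 2 and the Corollary, none is required once each part has more than about $2\log N$ pixels.

Computation behaves differently. At nearly linear resolution, one bottom-up pass and one top-down pass, backed by a background model made from the object's parts, give essentially the optimal area in every world.

The lower bounds concern worst-case worlds, and natural scenes may be more forgiving. The algorithm takes the context probabilities, the object's likelihood and the constant $\rho$ as given. We have not closed the logarithmic gap in the exponent between Theorems 5 and 6, and we do not know whether Theorem 6 holds for exact oracles.

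## Appendix A

**Proof of Theorem 1** Put $a_j=\Phi(-\sqrt{nj/2})\le e^{-nj/4}$. This is the optimal area for a world $\delta_A$ consisting of one scene of size $j$. We use the following lemma, which is proved afterwards.

**Lemma 1**

(i) *Given weights $t_A\ge0$ with sum at most one, there is a statistic with $\mathcal A_{\mathcal S}(\delta_A)\le a_{|A|}/t_A$ whenever $t_A>0$.*

(ii) *Let $n\ge32\log8N$. If $\mu$ gives mass at least $\beta$ to each of $i$ scenes of size $j$, then $\mathcal A^*(\mu)\ge\beta i^2a_j/2$.*

For the upper bound, order the scenes so that the numbers $\mu(A)a_{|A|}$ form a decreasing sequence $\sigma_1\ge\sigma_2\ge\cdots$. At least $i/N$ of the first $i$ scenes have a common size $j$, and each of these has mass at least $\sigma_i/a_j$. By (ii),

$$\sigma_i\le2N^2\mathcal A^*/i^2.$$

Store the first $m=\lfloor K/N\rfloor$ scenes in order. Give the $i$th of them weight $1/(2Ni)$, and give every other scene weight $2^{-N-1}$. The weights sum to at most one, because $\sum_{i\le m}1/i\le N$. By (i) and linearity,

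$$\frac{\mathcal A_{\mathcal S}}{\mathcal A^*}\le4N^3\sum_{i\le m}\frac1i+4N^22^N\sum_{i>m}\frac1{i^2}\le4N^4+\frac{8N^22^N}{m+1}\le8N^4\,\frac{2^N}K.$$

For the lower bound, let $j=\lfloor N/2\rfloor$ and $H=\binom Nj\ge2^N/2N$. Call a scene of size $j$ *hard* for $\mathcal S$ if $\mathcal A_{\mathcal S}(\delta_A)\ge Ha_j/4$. At least half of these scenes are hard, since otherwise the uniform world on the others would contradict (ii).

Draw $8K$ scenes of size $j$ independently and uniformly, and let $\mu$ be their empirical distribution. By Hoeffding's inequality, the probability that fewer than a quarter of the draws are hard for a given statistic is at most $e^{-K}<2^{-K}$. So, given any $2^K$ statistics, some draw makes all of their areas at least $Ha_j/16$. On the other hand, (i) with weight $1/8K$ on each drawn scene gives $\mathcal A^*(\mu)\le8Ka_j$. The ratio is at least $H/128K$.

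It remains to prove the lemma. For (i), let

$$v_A=\Phi\Bigl(-|A|^{-1/2}\sum_{k\in A}Y_k\Bigr).$$

This is uniform on $[0,1]$ under $P$, and has mean $a_{|A|}$ under $Q_A$. Take $\mathcal S=\min_Av_A/t_A$, over the scenes with $t_A>0$. The union bound gives $P(\mathcal S\le t)\le t$. Hence $\mathcal A_{\mathcal S}(\delta_A)\le Q_A\mathcal S\le a_{|A|}/t_A$.

For (ii), the cells $W_A=\{y:y_k>\lambda/4\text{ exactly when }k\in A\}$ are disjoint. By (2),

$$\mathcal A^*(\mu)\ge\frac\beta2\sum_{A,B}\int_{x\in W_B}\int_{y\in W_A}\min\{p(x)q_A(y),\,q_B(x)p(y)\}\,dy\,dx,$$

where $A$ and $B$ range over the $i$ given scenes. Each integrand is the minimum of two unit Gaussian densities on $\mathbb R^{2N}$, with centers $\sqrt{2nj}$ apart. Its integral over the whole space is $2a_j$.

Normalize this minimum to a probability density, and consider the displacement from the midpoint $(\lambda\mathbf 1_B/2,\lambda\mathbf 1_A/2)$. Orthogonally to the line of centers it is standard normal. Along that line it is independent and symmetric, with density equal to the normal density times a decreasing function of the absolute value. Its absolute value there is stochastically smaller than that of a standard normal.

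Every coordinate of the displacement therefore has moment generating function at most $e^{t^2/2}$. The probability that some coordinate reaches $\lambda/4$ in absolute value is at most $4Ne^{-n/32}\le\frac12$. So each of the $i^2$ restricted integrals is at least $a_j$. □

**Proof of Theorem 3** The functional $R_w$ is increasing, subadditive and 1-Lipschitz in $L^1$.

*Upper bound.* Let $M=\delta^2K/2b$ and $m=\lfloor K/b\rfloor\ge M/\delta^2$. Draw $\theta_1,\dots,\theta_m$ independently from $\mu$, and put $\hat c=m^{-1}\sum_ic_{\theta_i}$. Each $c_\theta$ vanishes where $p$ does, and $c_\theta^2\le Mpq_\theta$. By Cauchy–Schwarz,

$$E\|\hat c-c_\mu\|_1\le\Bigl(\int_{p>0}\frac{\operatorname{Var}\hat c}{p}\Bigr)^{1/2}\le\sqrt{M/m}\le\delta.$$

So some list has $\|\hat c-c_\mu\|_1\le\delta$. Store this list.

The list determines a compact convex set of worlds, $\mathcal W=\{\nu:\|c_\nu-\hat c\|_1\le\delta\}$, which contains $\mu$. The vectors $(P\varphi,(Q_\theta\varphi)_\theta)$ also form a compact convex set. By the minimax theorem, for each $w$ there is one test whose error in every world of $\mathcal W$ is at most

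$$\max_{\nu\in\mathcal W}R_w(q_\nu)\le\max_{\nu\in\mathcal W}R_w(c_\nu)+\Delta(M)\le R_w(c_\mu)+2\delta+\Delta(M).$$

These tests depend only on the list, and $R_w(c_\mu)\le R_w(q_\mu)$.

*Lower bound.* Fix $\mu$ and $w$. Let $M=K/\delta^3$ and $m=\lceil K/\delta^2\rceil\le2\delta M$. Let $\hat\mu$ be the empirical distribution of independent draws $\theta_1,\dots,\theta_m$ from $\mu$, and let $W$ be the bits stored for $\hat\mu$.

By independence, the mutual informations satisfy $\sum_iI(W;\theta_i)\le K\log2$. By Pinsker's inequality, the total variation distance between the law of $(W,\theta_i)$ and the product of its marginals is at most $\delta$, on average over $i$. The expected error of the stored test in the world $\hat\mu$ is thus within $\delta$ of its expected error in the world $\mu$. Hence it is at least $R_w(q_\mu)-\delta$.

Now consider the test that declares the object when $wp\ge(1-w)c_\mu$ and also $q_{\theta_i}\le Mp$ for every $i$. The second condition fails with $P$-probability at most $m/M\le2\delta$. Where it holds, $q_{\hat\mu}=c_{\hat\mu}$. Since $Ec_{\hat\mu}=c_\mu$, the expected error of this test in $\hat\mu$ is at most $R_w(c_\mu)+2\delta$.

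The expected gap is therefore at least $R_w(q_\mu)-R_w(c_\mu)-3\delta$. Take the supremum over $\mu$ and $w$. □

**Proof of Theorem 2** For part 3, declare the object when $\max_kY_k\le\sqrt{2\log N}$. The miss probability is at most $N\Phi(-\sqrt{2\log N})\to0$. The false alarm probability is at most $\Phi(\sqrt{2\log N}-\lambda)\to0$, for every scene.

For the other parts, let $\nu_\eta$ be the world in which parts are absent independently with probability $\eta$, conditioned on at least one being absent. Put

$$F=\prod_k(1-\eta+\eta L_k).$$

If $N\eta\to\infty$, then $\|q_{\nu_\eta}-pF\|_1\to0$. The following is Ingster's lower bound. We include a proof at the end.

**Lemma 2** *If $n/(2\log N)\to r<1$ and $N\eta=N^{\gamma+o(1)}$ with $0<\gamma<\kappa(r)$, then $P|F-1|\to0$.*

By Theorem 3, it suffices to prove the stated limits for $\Delta(M)$ whenever $\log M\sim\log K$. Put $h=2\log M/n$, which tends to infinity. Fix $0<\epsilon<1$, and let $h'=\lceil(1-\epsilon)h\rceil$ and $\eta=(1+\epsilon)h/N$.

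Under $Q_A$, the variable $\log(q_A/p)$ is $N(n|A|/2,\,n|A|)$. By Chebyshev's inequality, $\int(q_A-c_A)\to0$ uniformly over $|A|<h'$. Subadditivity gives $R_w(q_\mu)-R_w(c_\mu)\le R_w(q_\mu-c_\mu)$. So for any test $\psi$,

$$\Delta(M)\le\max\Bigl\{P(1-\psi),\ \max_{|A|\ge h'}Q_A\psi\Bigr\}+o(1). \tag{4}$$

Under $\nu_\eta$ we have $|A|/h\to1+\epsilon$ in probability, so $\int c_{\nu_\eta}\to0$. Taking $w=\frac12$ gives

$$\Delta(M)\ge\tfrac12P\min\{1,F\}-o(1). \tag{5}$$

The tests $\psi$ used below are decreasing in each $Y_k$, so in (4) we need only consider $|A|=h'$.

*Part 1.* Put $\omega=e^n-1$, so that $h\sim2\tau\sqrt{N/\omega}$. For a present part, $L_k-1$ has mean zero and variance $\omega$. For an absent part it has mean $\omega$ and finite variance. Thus $\sum_k(L_k-1)/\sqrt{N\omega}$ tends in law to $N(0,1)$ under $P$, and to $N(2(1-\epsilon)\tau,1)$ when $|A|=h'$. Thresholding halfway between the means in (4) gives $\limsup\Delta(M)\le\Phi(-(1-\epsilon)\tau)$.

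Under $P$, we have $\max_k\eta|L_k-1|\to0$ in probability. A second-order expansion then shows that $\log F$ tends in law to $N(-\sigma^2/2,\sigma^2)$, with $\sigma=2(1+\epsilon)\tau$. The right side of (5) therefore tends to $\Phi(-\sigma/2)$. Let $\epsilon\to0$.

*Part 2.* Here $h=N^{\gamma+o(1)}$. If $\gamma<\kappa(r)$, use (5) and Lemma 2.

If $\gamma>\kappa(r)$, count the parts with $Y_k>t$, where $t=\min\{2\lambda,\sqrt{2\log N}\}$. With $\sigma=\min\{4r,1\}$, a present part and an absent part are counted with probabilities

$$\alpha_0=N^{-\sigma+o(1)},\qquad\alpha_1=N^{-(\sqrt\sigma-\sqrt r)^2+o(1)}.$$

For large $N$ we have $t\ge\lambda$, so $\alpha_1\ge e^{1/2}\alpha_0$. Removing $h'$ parts therefore raises the mean count by at least $h'\alpha_1/3$. The variance is at most $N\alpha_0+h'\alpha_1$ under either hypothesis.

Since $\kappa(r)=(\sqrt\sigma-\sqrt r)^2+(1-\sigma)/2$, we have $h'\alpha_1/\max\{1,\sqrt{N\alpha_0}\}\to\infty$. Chebyshev's inequality and (4) give $\Delta(M)\to0$.

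To prove Lemma 2, let $t=\sqrt{2\log N}$ and $L_k'=L_k\mathbf 1\{Y_k\le t\}$. Note that $\kappa(r)\le(1-\sqrt r)^2$. Gaussian tail bounds give

$$\alpha:=1-PL_k'=\Phi(\lambda-t)\le N^{-\kappa(r)+o(1)},$$

$$\beta:=P(L_k')^2=e^n\Phi(t-2\lambda)\le N^{1-2\kappa(r)+o(1)}.$$

Define $F'\le F$ by replacing each $L_k$ with $L_k'$. Then $PF'\ge1-N\eta\alpha\to1$ and $P(F')^2\le\exp(N\eta^2\beta)\to1$. Since $PF=1$, both $P(F-F')$ and $P|F'-1|$ tend to zero. □

**Proof of Theorem 4** We use two standard bounds for a standard normal $\xi\in\mathbb R^d$. First, $\bigl|\|\xi\|^2-d\bigr|\le2\sqrt{dx}+2x$ except with probability $2e^{-x}$ (Laurent and Massart 2000). Second, an $L$-Lipschitz function of $\xi$ is within $a$ of its mean except with probability $2e^{-a^2/2L^2}$ (Boucheron et al. 2013).

Put $f(x)=-\log p(x)-\frac d2\log(2\pi e)$. For every $\theta\in\mathbb R^d$,

$$\log\frac{q_\theta(x)}{p(x)}=f(x)+\frac{d-\|x-\theta\|^2}2.$$

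The first bound therefore gives

$$Q_\theta\{|\log(q_\theta/p)-f|>a\}\le\delta. \tag{6}$$

For an instantiation $z$, the gradient of $\log(q_z/p)$ is $z$ minus the posterior mean of the instantiation. Its norm is at most $\sqrt d$. The second bound and (6) give

$$Q_z\{|f-J(z)|>2a\}\le2\delta. \tag{7}$$

Let $M=e^t$. For the upper bound, put $H=\{f>t-a\}$ and $u=u(t-3a)$. By (6), $q_\mu-c_\mu$ has mass at most $\delta$ outside $H$. By (7), $P(H)\le u+2\delta$. Hence

$$R_w(q_\mu)-R_w(c_\mu)\le R_w(q_\mu-c_\mu)\le\min\{wP(H),1-w\}+(1-w)\delta\le\frac u{1+u}+2\delta.$$

So $\Delta(e^t)\le U(t-3a)+2\delta$.

For the lower bound, put $u=u(t+3a)$, which we may assume positive. Let $\pi'$ be $\pi$ conditioned on $J>t+3a$. Set $p'=\sum\pi'(z)q_z$, $\mu=\sum\pi'(z)\nu_z$ and $w=1/(1+u)$. Since $p\ge up'$, we have $wp\ge(1-w)p'$. Therefore

$$R_w(q_\mu)\ge(1-w)\int\min\{p',q_\mu\}\ge(1-w)(1-\eta).$$

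By (6) and (7), $\int c_\mu\le Q_\mu\{f\le t+a\}+\delta\le\eta+3\delta$. So $R_w(c_\mu)\le(1-w)(\eta+3\delta)$. Since $1-w=U(t+3a)\le\frac12$, we get $\Delta(e^t)\ge U(t+3a)-\eta-2\delta$. Now apply Theorem 3. □

**Proof of the Corollary** By symmetry and independence, $J$ is constant and equals $N$ times the mutual information for one part. The latter tends to $\log v$, because $n\to\infty$. For fixed $\delta$ we have $D=o(N)$. When $r<1$, Lemma 2 shows that deleting parts of $z$ at random imitates $Q_z$ to within $o(1)$. Part 1 now follows from Theorem 4.

For part 2, compute the analogue of $Y_k$ for every pose. Declare the object when each part has a pose with value at most $\sqrt{2\log N}$. The bounds in part 3 of Theorem 2 apply, with the false alarm bound multiplied by $v$. □

## Appendix B

**Proof of Theorem 5** Step 2 examines at most $((N+1)s)^{2j}$ patterns. Each costs at most $2N$ queries and contributes at most $((N+1)s)^j$ scenes to the list. This gives the query count.

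For $f\ge0$ and independent $X,X'\sim P$, define

$$\mathcal I(f)=\tfrac12E\min\{f(X),f(X')\}=\tfrac12\int_0^\infty P(f>t)^2\,dt.$$

This functional is increasing and homogeneous, and $\mathcal A^*=\mathcal I(q_\mu/p)$ by (2). We need three further properties:

$$\sqrt{\mathcal I(\max\{f,f'\})}\le\sqrt{\mathcal I(f)}+\sqrt{\mathcal I(f')},\qquad \mathcal I(f)\le\bigl(P\sqrt f\bigr)^2,\qquad P(f\ge t)\le\sqrt{2\mathcal I(f)/t}.$$

The first follows from the union bound and Minkowski's inequality. The second holds because a minimum is at most a geometric mean. The third holds because $P(f>t)$ is decreasing.

There are at most $e^{2\ell}$ patterns, so $\mathcal I(\rho g^2/p^2)\le\rho e^{4\ell}\le e^{-2\ell}\mathcal A^*$. Also $\tilde q\le e^\varepsilon q_\mu$. Since $e^\ell\ge8$,

$$\mathcal I(V)\le e^\varepsilon(1+e^{-\ell})^2\mathcal A^*\le2e^\varepsilon\mathcal A^*. \tag{8}$$

In (1), split $q_\mu(y)$ into the terms with $\theta\in\mathcal L(y)$ and the rest. The listed terms sum to at most $e^\varepsilon p(y)V(y)$. Their contribution to the area is therefore at most

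$$e^\varepsilon E[V(X')\chi(X,X')]=e^\varepsilon\mathcal I(V). \tag{9}$$

For the unlisted terms, the third property, (8) and the lower bound on $\rho$ give

$$\int p(x)\chi(x,y)\,dx\le P\{V\ge V(y)\}\le2e^{\varepsilon+4\ell}\,\frac{p(y)}{g(y)}.$$

For scenes $z$ and $\theta$, let $c=c(z,\theta)$ be the pattern that pairs their states. Put

$$W(z,\theta)=\pi(z)\mu(\theta)e^{-\|z-\theta\|^2/4},\qquad W^*=\max_{z,\theta}W(z,\theta).$$

We have $q_zq_\theta=e^{-\|z-\theta\|^2/4}g_c^2$ and $g\ge g_c$. Expanding $p$ as a mixture, the unlisted terms contribute at most

$$2e^{\varepsilon+4\ell}\sum_{z,\theta}W(z,\theta)\int_{\{y:\,\theta\notin\mathcal L(y)\}}g_{c(z,\theta)}(y)\,dy. \tag{10}$$

We claim that every summand is at most $e^{-9.5\ell}W^*$. Recall that $n(j+1)\ge400\ell$.

*Case 1: $\theta(c)$ and $\theta$ differ in at most $j$ parts.* Then $\theta$ is listed unless $\hat c$ differs from $c$ in more than $j$ parts. By (3), distinct midpoints are at least $\sqrt n/2$ apart. So under $g_c$ the parts are decoded wrongly, independently, each with probability at most $s^2e^{-n/32}$. More than $j$ errors occur with probability at most

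$$2^Ns^{2N}e^{-n(j+1)/32}\le e^{3\ell-12.5\ell}.$$

*Case 2: $\theta(c)$ and $\theta$ differ in more than $j$ parts.* At each such part $\theta(c)$ agrees with $z$. Hence $\|z-\theta(c)\|^2\le\|z-\theta\|^2-400\ell$. Each split in Step 2 retains at least a fraction $1/(1+e^{2\varepsilon})\ge\frac14$ of the probability, and the initial context contains $\theta$. Hence $\mu(\theta(c))\ge e^{-2\ell}\mu(\theta)$. It follows that

$$W(z,\theta)\le e^{-98\ell}W(z,\theta(c))\le e^{-98\ell}W^*.$$

This proves the claim.

The area of any statistic is bilinear in $(\pi,\mu)$, and the optimal area for a single pair is $\Phi(-\|z-\theta\|/\sqrt2)$. So for all $z$ and $\theta$,

$$\mathcal A^*\ge\pi(z)\mu(\theta)\,\Phi(-\|z-\theta\|/\sqrt2).$$

Using $\Phi(-x)\ge e^{-x^2/2}/(\sqrt{2\pi}(1+x))$ and $\|z-\theta\|^2\le d$, we obtain $W^*\le5\sqrt d\,\mathcal A^*\le5e^{\ell/2}\mathcal A^*$.

There are at most $e^{2\ell}$ summands in (10), so (10) is at most $10e^{\varepsilon-3\ell}\mathcal A^*$. Adding (9), and using (8) and $e^\ell\ge8$, completes the proof. □

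**Proof of Theorem 6** Both parts use a random world. Draw $A_1,\dots,A_m$ independently from a distribution $\nu$, and let $\mu$ be their empirical distribution. For each context $C$, draw an independent shift $U_C$, uniform on $[0,\varepsilon)$. The oracle rounds the count $\#\{i:A_i\in C\}$ down to the grid $\exp(U_C+\varepsilon\mathbb Z)$, leaves zero unchanged, and divides by $m$. It has precision $\varepsilon$ and is symmetric in the $A_i$.

Let $Y$ be an image generated from $A_1$ with fresh randomness. Let $Y'$ have the same marginal law and be independent of everything else. The following lemma is proved at the end.

**Lemma 3** *Suppose that $\varepsilon\le1$, $T\to\infty$ and $NT^2/(\varepsilon\sqrt m)\to0$. Suppose also that, with probability tending to one, every context $C$ satisfies*

$$\Pr(A_1\in C\mid Y)\ge T^{-2}\quad\Longrightarrow\quad\nu(C)\ge m^{-1/2}. \tag{11}$$

*Then $E\chi(Y',Y)\to\frac12$ for any statistic computed with at most $T$ queries.*

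*Part 1.* Group the parts into $h=\lfloor N/2\rfloor$ pairs. Let $\nu$ be uniform on the $2^h$ sets that consist of one part from each pair, and let $m=\lceil2^{h/2}\rceil$. By Lemma 1(i), every resulting world has $a_h\le\mathcal A^*\le ma_h$. So $\rho=e^{-6\ell}a_h$ is valid for all of them.

Obtain $B$ from $A_1$ by swapping each pair independently with probability $\zeta=1/(100n)$. Draw $Y$ from $g_B$, the density of $N(\lambda\mathbf 1_B/2,I)$. The marginal density of $Y$ is $\bar g=2^{-h}\sum_Bg_B$.

A context of positive $\nu$-probability fixes the choice in some number $f$ of pairs, and has $\nu(C)=2^{-f}$. Given $B$ and $Y$, the set $A_1$ is obtained from $B$ by independent swaps. Hence $\Pr(A_1\in C\mid Y)\le e^{-\zeta f}$. The left side of (11) thus forces $f\le N/10$, which implies the right side for large $N$. The other hypotheses of Lemma 3 hold because $\frac18\log2>\frac1{20}+\frac1{1000}$.

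We now change measure. Direct calculation gives

$$\log\frac{p(Y)}{\bar g(Y)}=h\log2-\frac{nh}8+\frac{\sqrt{nh}}2\,\xi-Z,\qquad \log\frac{q_{A_1}(Y)}{g_B(Y)}=-\frac{D^2}2+D\xi'.$$

Here $\xi$ and $\xi'$ are standard normal, and $D^2=n(h/4+i)$, where $i$ is the number of swaps. The variable $Z$ is a sum of $h$ terms of the form $\log(1+e^{\omega})$, with $\omega\sim N(-n/4,n/2)$. Since $\log(1+x)\le\sqrt x$, we have $EZ\le he^{-n/16}\le he^{-8}$.

By Markov's inequality, each of the events $Z\le h/100$ and $i\le h/(5n)$ has probability at least $0.95$. Each of $\xi\ge-3$ and $\xi'\ge-3$ has probability at least $0.99$. As $Y'$ has the same law as $Y$, with probability at least $0.88$ both of the following hold:

$$\frac{p(Y')}{\bar g(Y')}\ge\beta_1:=2^he^{-nh/8-h/100-2\sqrt{nh}},\qquad \frac{q_{A_1}(Y)}{g_B(Y)}\ge\beta_2:=e^{-nh/8-h/10-2\sqrt{nh}}.$$

By symmetry in the $A_i$ and Lemma 3, for large $N$,

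$$E\mathcal A_{\mathcal S}(\mu)=E\left[\frac{p(Y')}{\bar g(Y')}\,\frac{q_{A_1}(Y)}{g_B(Y)}\,\chi(Y',Y)\right]\ge\frac{\beta_1\beta_2}3.$$

Recall that $\mathcal A^*\le me^{-nh/4}$ and $n=o(N)$. So for some world and oracle the ratio is at least

$$\exp\bigl\{(\tfrac12\log2-0.11-o(1))h\bigr\}\ge e^{N/10}.$$

*Part 2.* Choose $\gamma<\gamma'<\kappa(r)$. Put $h=N^{\gamma'}$, $\eta=h/N$, $\nu=\nu_\eta$ and $m=\lceil e^{nh/16}\rceil$, and draw $Y$ from $Q_{A_1}$. Lemma 1(i), with weight $1/m$ on each drawn scene, gives

$$E\mathcal A^*\le me^{-nh/8}+\nu\{|A|<h/2\}\to0.$$

The growth conditions of Lemma 3 hold because $\gamma<\gamma'$. We verify (11).

By Lemma 2, the law of $Y$ is within $o(1)$ of $P$. So with probability tending to one, $F\ge\frac12$ and $\max_kY_k\le\sqrt{2\log N}$. The latter gives $\max_k\eta L_k\le N^{\gamma'-(1-\sqrt r)^2+o(1)}\to0$. Markov's inequality for $|\log L_k|$ gives $P(L_k<1/\log N)\le2n/\log\log N$. So, again with probability tending to one, only $o(nN)$ indices have $L_k<1/\log N$.

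Given $Y$, the law of $A_1$ is that of independent absences with probabilities $\eta_k=\eta L_k/(1-\eta+\eta L_k)$, conditioned on at least one absence. The excluded event has probability $(1-\eta)^N/F=o(1)$. For large $N$ we have $\eta L_k/2\le\eta_k\le1/e$.

Let $C$ require the parts in $B$ to be absent and those in $B'$ to be present. The left side of (11) implies that $C$ contains a nonempty set and that

$$\prod_{k\in B}\eta_k\prod_{k\in B'}(1-\eta_k)\ge e^{-3N^\gamma}.$$

Hence $|B|\le3N^\gamma$ and $\sum_{k\in B'}\eta_k\le3N^\gamma$. Separating the indices with $L_k<1/\log N$ gives $\eta|B'|\le o(nh)+6N^\gamma\log N=o(nh)$. Therefore

$$\nu(C)\ge\eta^{|B|+1}(1-\eta)^{|B'|}=e^{-o(nh)}\ge m^{-1/2},$$

which proves (11).

The law of $Y'$ is within $o(1)$ of $P$, so Lemma 3 gives $E\mathcal A_{\mathcal S}\to\frac12$. Areas are bounded and $\mathcal A^*\to0$ in probability. Hence some realization has both $\mathcal A_{\mathcal S}\ge\frac12-o(1)$ and $\mathcal A^*=o(1)$.

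It remains to prove Lemma 3. Define a *reduced* oracle with the same shifts and the same divisor $m$, but with the counts $n_C=\#\{i\ge2:A_i\in C\}$. The images $Y$ and $Y'$ are independent, identically distributed, and independent of this oracle. With the reduced oracle, then, $E\chi(Y',Y)=\frac12$ exactly. It suffices to show that, on each image, the runs with the two oracles agree with probability tending to one. Condition (11) also holds for $Y'$, since $T^2\le\sqrt m$ eventually, so one argument covers both images.

There are $3^N$ nonempty contexts. By Chernoff's bound, all those with $\nu(C)\ge m^{-1/2}$ have $n_C\ge\sqrt m/4$, except with probability $3^Ne^{-\sqrt m/16}\to0$. Assume this event and (11), and assume without loss of generality that no query is repeated.

Follow the run with the reduced oracle. Condition on the image, on $A_2,\dots,A_m$, and on the shifts of the earlier queries. The next query $C$ is then determined, $U_C$ is still uniform, and $A_1$ has its conditional law given the image.

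The true oracle answers differently only if $A_1\in C$ and the counts $n_C$ and $n_C+1$ round differently. By (11), either the first event has probability less than $T^{-2}$, or the second has probability at most $1/(\varepsilon n_C)\le4/(\varepsilon\sqrt m)$. Summing over the queries, the runs differ with probability at most

$$\frac1T+\frac{4T}{\varepsilon\sqrt m}+o(1)\to0.\qquad\square$$
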